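# Maximum Principle for Equality State Constraints with Hölder Continuous Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how smooth an equality state constraint $G(x)=0$ must be for the nondegenerate Pontryagin maximum principle to hold. The dynamics, the integrand, and the control constraints are of class $C^2$, a linear independence condition is imposed, and $G\in C^{1,\alpha}$. The adjoint equation contains an integral of Young type. For control-affine dynamics, an integrand convex in the control, and a compact convex control set, the principle holds for all $\alpha>1/2$. It can fail for $\alpha=1/2$, even for shortest paths on a surface in $\mathbb R^3$. Without convexity, it holds for $\alpha=1$, and it holds for $1/2<\alpha<1$ if the optimal control lies in $W^{1-\alpha,1}$. The order $1-\alpha$ cannot be lowered.

## 1. THE PROBLEM AND BASIC DEFINITIONS

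We deal with the problem

$$\begin{gathered}\mathcal J=K_0(p)+\int_{t_1}^{t_2}f_0(x,u)\,dt\to\min,\qquad \dot x=f(x,u),\qquad G(x)=0,\\ u(t)\in U=\{u\in\mathbb R^m:\ q(u)\le0\},\qquad p=(x(t_1),x(t_2))\in C.\end{gathered}\tag{1}$$

Here $x\in\mathbb R^n$, the instants $t_1<t_2$ are free, and controls are measurable and essentially bounded. The mappings $f$, $f_0$, $q$ are of class $C^2$, and $K_0\in C^1$. The mapping $G:\mathbb R^n\to\mathbb R^k$ is of class $C^{1,\alpha}$, $0<\alpha\le1$; i.e., $G'$ is locally $\alpha$-Hölder. The set $C$ is a closed subset of $M\times M$, where $M=\{G=0\}$. Explicit dependence on time, including constraints on $t_1$ and $t_2$, is covered by taking $t$ as a state variable.

Arutyunov and Karamzin [1] proved a nondegenerate maximum principle for such problems with $G\in C^2$. Their adjoint equation contains the product of $G''$ and a multiplier $\mu$. For inequality constraints, $\mu$ is monotone, so that integration by parts eliminates $G''$, and $G\in C^1$ is enough. For equality constraints, an example in [1] shows that $\mu$ can have unbounded variation. This raises the question studied here: *how much smoothness does an equality state constraint really need?*

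For $G\in C^{1,1}$, one can differentiate the constraint and use the nonsmooth theory of mixed constraints [2], which gives an adjoint inclusion with generalized gradients. For $\alpha<1$, the differentiated constraint need not be Lipschitz in $x$, and that theory does not apply.

Let $(p^*,x^*,u^*)$ be an admissible process on $T=[t_1^*,t_2^*]$. Put

$$\Gamma(x,u)=G'(x)f(x,u),\qquad A(t)=G'(x^*(t)),\qquad U(t)=\{u\in U:\ \Gamma(x^*(t),u)=0\}.$$

Superscripts denote coordinates, the subscripts $x,u$ denote partial derivatives, and multipliers are rows. We use the regularity condition of [1, Sec. 3].

**Assumption R.** Whenever $t\in T$ and $u\in U(t)$, the $k$ rows of $\Gamma_u(x^*(t),u)$, together with the gradients $q^j_u(u)$ for which $q^j(u)=0$, form a linearly independent system.

In particular, $\operatorname{rank}A(t)=k$. Since $A$ is only $\alpha$-Hölder, we need to define integration against $dA$. For an interval $I$ and $\alpha<1$, let $W_\alpha(I)$ be the set of essentially bounded functions such that

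$$\omega(\mu,I):=\iint_{I\times I}\frac{|\mu(t)-\mu(s)|}{|t-s|^{2-\alpha}}\,ds\,dt<\infty .$$

Thus $W_\alpha=L_\infty\cap W^{1-\alpha,1}$. Set $W_1=L_\infty$. Let $D_j(I)$ be the partition of $I$ into $2^j$ equal intervals, let $\mu_J$ be the mean of $\mu$ over $J$, and let $\Delta_JA$ be the increment of $A$ over $J$. For $\mu\in W_\alpha(I)$, define

$$\int_I\mu\,dA=\lim_{j\to\infty}\Sigma_j,\qquad \Sigma_j=\sum_{J\in D_j(I)}\mu_J\,\Delta_JA.\tag{2}$$

The limit exists by Lemma 1 in Section 4. It equals $\int_I\mu\dot A\,dt$ if $A$ is Lipschitz. If $\mu$ is $1/2$-Hölder and $\alpha>1/2$, then $\mu\in W_\alpha$, and (2) is the Riemann–Stieltjes integral, which exists by Young's theorem [3].

## 2. MAXIMUM PRINCIPLE FOR LINEAR-CONVEX PROBLEMS

Set

$$H(x,u,\psi,\lambda^0)=\psi f(x,u)-\lambda^0f_0(x,u),\qquad \bar H(u,t)=H\bigl(x^*(t),u,\psi(t)-\mu(t)A(t),\lambda^0\bigr).$$

The limiting normal cones to $C$ and $U$ are denoted by $N_C$ and $N_U$.

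**Definition 1.** The process $(p^*,x^*,u^*)$ *satisfies the maximum principle* if there are a number $\lambda^0\ge0$, a continuous function $\psi$, and a function $\mu\in W_\alpha(T)$ such that

$$\text{either}\quad\lambda^0>0,\quad\text{or}\quad\psi(t)\notin\{aA(t):\ a\in\mathbb R^k\}\quad\forall t\in T,\tag{3}$$

$$\Delta_I\psi=-\int_IH_x(x^*,u^*,\psi-\mu A,\lambda^0)\,dt+\int_I\mu\,dA\quad\text{for all intervals }I\subseteq T,\tag{4}$$

$$(\psi(t_1^*),-\psi(t_2^*))\in\lambda^0K_0'(p^*)+N_C(p^*),\tag{5}$$

$$\max_{u\in U(t)}\bar H(u,t)=\bar H(u^*(t),t)=0\quad\text{for a.a. }t,\tag{6}$$

$$\bar H_u(u^*(t),t)\in N_U(u^*(t))\quad\text{for a.a. }t.\tag{7}$$

For $G\in C^2$, we have $\dot A=G''[f,\cdot\,]$, and (4) is the adjoint equation of [1].

Problem (1) is called *linear-convex* if $f$ is affine in $u$, $f_0$ is convex in $u$, and $U$ is convex and compact.

**Theorem 1.** *Let problem* (1) *be linear-convex, let $\alpha>1/2$, and let an optimal process satisfy Assumption* R. *Then it satisfies the maximum principle with an $\alpha$-Hölder function $\psi$ and a $1/2$-Hölder function $\mu$. Moreover,*

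$$\max_{u\in U}\bar H(u,t)=\bar H(u^*(t),t)\quad\text{for a.a. }t.\tag{8}$$

**Remark 1.** Nothing is assumed about the regularity of $u^*$, strict convexity, or normality. Consider, for example, the time-optimal problem for $\dot x=B(x)u$, $|u|^2\le1$. Assumption R then says that $G'B$ has rank $k$ along $x^*$. Hence the theorem covers sub-Riemannian shortest paths, including abnormal ones, on a $C^{1,\alpha}$ submanifold transversal to the distribution.

**Remark 2.** It is shown in [1] that the maximum over $U(t)$ cannot be extended to $U$ in general. Convexity permits this extension, and the extension is the source of the Hölder estimate for $\mu$ (Lemma 3). That estimate controls the last term in (4).

We need two preliminary constructions. Below, $\varkappa$ denotes constants independent of the approximation parameters and of the multipliers.

Let $\pi$ be the orthogonal projection onto the tangent space $L=\ker A(t_1^*)\times\ker A(t_2^*)$ of $M\times M$ at $p^*$. Choose a closed ball $B_0$ centered at $p^*$, of radius $\rho_0$, such that $\pi$ is injective on $B_0\cap(M\times M)$. Put $C'=\pi(C\cap B_0)$. Near $p^*$, the manifold $M\times M$ is a graph over $L$. The $C^1$ diffeomorphism that flattens this graph has the identity as its derivative at $p^*$. By the rules for normal cones under diffeomorphisms and for products [4, 6.7 and 6.41],

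$$N_C(p^*)=N_{C'}(\pi p^*)+L^\perp,\tag{9}$$

where $N_{C'}$ is computed in $L$.

Next, let $G_\delta$ be a standard mollification of $G$, with $G_0=G$, and let $\Gamma_\delta=G_\delta'f$. On bounded sets, the $\alpha$-Hölder constants of $G'_\delta$ are uniformly bounded, and

$$|G_\delta'-G'|\le\varkappa\delta^\alpha,\qquad|G_\delta''|\le\varkappa\delta^{\alpha-1}.$$

Lemma 2 assigns to a reference point $z=(\bar x,\bar u)$ a feedback $\hat u_\delta(z,x)\in U$, $|x-\bar x|\le\rho$, that preserves the value of $\Gamma_\delta$. It also provides a right inverse $\Pi_\delta(z,x)$ of $(\Gamma_\delta)_u$. We always take $\rho\le\rho_0/2$.

**Proof of Theorem 1.** *Step 1: reductions.* It suffices to prove (3)–(5), (8), and the Hölder properties for a process that is optimal on the fixed interval $T$. Indeed, apply this result to the problem with control $(u',v)$, where $v\in[1/2,2]$ and $u'/v\in U$, with dynamics $vf(x,u'/v)$, and with integrand $vf_0(x,u'/v)$. This problem is linear-convex, and its data are $C^2$ near the control set, which is all that is used below. Assumption R is immediate in the coordinates $(u'/v,v)$, and the control $(u^*,1)$ is optimal. Condition (8) for this problem says that $(u^*(t),1)$ maximizes $v\bar H(u,t)$ on $U\times[1/2,2]$. This gives (6)–(8) for problem (1).

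We also adjoin to $x$ a variable $y$ with $\dot y=u$ and free endpoints. Its adjoint variable vanishes by (4) and (5). Hence we can assume that a trajectory determines its control.

*Step 2: approximation.* Apply Lemma 2 with $R=\max_U|u|$. For large $i$, put $\delta=1/i$ and $b_i(t)=\Gamma_\delta(x^*(t),u^*(t))$, so that $|b_i|\le\varkappa\delta^\alpha$. Consider the problem

$$\begin{gathered}\mathcal J+i\operatorname{dist}^2(\pi p,C')+\int_T|x-x^*|^2dt\to\min,\qquad\dot x=f(x,u),\quad u\in U,\\ x(t_1^*)\in M,\qquad\Gamma_\delta(x,u)=b_i(t),\qquad|x-x^*(t)|\le\rho.\end{gathered}\tag{10}$$

The pair $(x^*,u^*)$ is admissible in (10), with cost equal to its cost $\mathcal J^*$ in (1). Under uniform convergence of trajectories and weak $L_2$ convergence of controls, the admissible set is compact and the cost is lower semicontinuous. Thus (10) has a solution $z_i=(x_i,u_i)$, with terminal vector $p_i$.

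Let $(x,u)$ be a limit point of these solutions. Then $\Gamma(x,u)=0$ and $x(t_1^*)\in M$, so that $G(x(t))\equiv0$. Also $\pi p\in C'$ and $p\in B_0$, whence $p\in C$. Thus $(x,u)$ is admissible in (1), and along the subsequence

$$\mathcal J^*\le\mathcal J(x,u)\le\liminf\mathcal J(z_i)\le\limsup\mathcal J(z_i)\le\mathcal J^*-\int_T|x-x^*|^2dt.$$

Therefore $x_i\rightrightarrows x^*$, $u_i\rightharpoonup u^*$, and $\int f_0(z_i)\,dt\to\int f_0(x^*,u^*)\,dt$.

It follows that $(f_0)_x(z_i)\rightharpoonup(f_0)_x(x^*,u^*)$. To see this, take a bounded measurable $\zeta$ and $\varepsilon>0$. By semicontinuity,
$$\liminf\int f_0(x_i\pm\varepsilon\zeta,u_i)\,dt\ge\int f_0(x^*\pm\varepsilon\zeta,u^*)\,dt.$$
Subtract the convergent integrals corresponding to $\varepsilon=0$, apply Taylor's formula, divide by $\varepsilon$, and let $\varepsilon\to0$.

*Step 3: optimality conditions in* (10). For large $i$, the last constraint in (10) is inactive, and all points $(x_i(t),u)$ with $u\in U$ and $\Gamma_\delta(x_i(t),u)=b_i(t)$ lie in the set $Z'$ of Lemma 2. Let $\tilde p_i\in C'$ be a point nearest to $\pi p_i$. The solution remains optimal if the distance in (10) is replaced by $|\pi p-\tilde p_i|$. Put

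$$\eta_i=2i(\pi p_i-\tilde p_i)^\top,\qquad\lambda_i^0=(1+|\eta_i|)^{-1},\qquad\xi_i=\lambda_i^0\eta_i\in N_{C'}(\tilde p_i).$$

Then $\lambda^0_i+|\xi_i|=1$.

Let $u'(t)\in U$ be measurable with $\Gamma_\delta(x_i,u')=b_i$, and let $z'=(x_i,u')$. Since $U$ is convex and $\Gamma_\delta$ is affine in $u$, the feedback
$$(1-\varepsilon)\hat u_\delta(z_i(t),x)+\varepsilon\hat u_\delta(z'(t),x)$$
generates an admissible process of (10) for small $\varepsilon\ge0$ and all initial points in $M$ close to $x_i(t_1^*)$. The cost is differentiable in $\varepsilon$ and in the initial point. Set

$$A_i=G_\delta'(x_i),\qquad\mu_i=H_u(z_i,\psi_i,\lambda_i^0)\,\Pi_\delta(z_i,x_i).$$

By Lemma 2(d), the adjoint equation of the closed-loop system is

$$\dot\psi_i=-H_x(z_i,\psi_i-\mu_iA_i,\lambda_i^0)+\mu_i\dot A_i+2\lambda_i^0(x_i-x^*)^\top.\tag{11}$$

We solve it with the terminal value prescribed by the second component of

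$$(\psi_i(t_1^*),-\psi_i(t_2^*))=\lambda_i^0K_0'(p_i)+\xi_i+\bigl(a_iG'(x_i(t_1^*)),0\bigr).\tag{12}$$

Variation of the initial point gives the first component of (12), with some $a_i\in\mathbb R^k$. Variation of $\varepsilon$ gives
$$\int_TH_u(z_i,\psi_i,\lambda^0_i)(u'-u_i)\,dt\le0.$$
By measurable selection and concavity, for almost all $t$ the point $u_i(t)$ attains the value $V(b_i(t))$, where

$$V(b)=\max\{H(x_i(t),u,\psi_i(t),\lambda_i^0):\ u\in U,\ \Gamma_\delta(x_i(t),u)=b\}.$$

The function $V$ is concave, and it is finite near $b_i(t)$ by Lemma 2(a). Hence it has a supergradient $\mu'$ there, and $u_i(t)$ maximizes $H-\mu'\Gamma_\delta$ on $U$. Lemma 2(b) yields $\mu'=\mu_i(t)$. Thus

$$u_i(t)\ \text{ maximizes }\ H\bigl(x_i(t),\cdot\,,\psi_i(t)-\mu_i(t)A_i(t),\lambda_i^0\bigr)\ \text{ on }U\quad\text{for a.a. }t.\tag{13}$$

*Step 4: passage to the limit.* By (11) and (13), Lemma 3 applies, and $\psi_i(t_2^*)$ is bounded by (12). The estimates in that lemma and the Arzelà–Ascoli argument give a subsequence along which $\psi_i\rightrightarrows\psi$ and $\mu_i\to\mu$ in $L_\infty$, where $\psi$ is $\alpha$-Hölder and $\mu$ is $1/2$-Hölder. We can also assume that $\lambda_i^0\to\lambda^0$ and $\xi_i\to\xi\in N_{C'}(\pi p^*)$. From (12),

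$$(\psi(t_1^*),-\psi(t_2^*))\in\lambda^0K_0'(p^*)+\xi+L^\perp,\qquad\xi\in L,\qquad\lambda^0+|\xi|=1.\tag{14}$$

Together with (9), this is (5).

Integrate (11) over an interval $J$. The last estimate in Lemma 3 and the weak convergences in Step 2 give

$$\Bigl|\Delta_J\psi+\int_JH_x(x^*,u^*,\psi-\mu A,\lambda^0)\,dt-\mu_J\Delta_JA\Bigr|\le\varkappa|J|^{\alpha+1/2}.$$

Since $\alpha+1/2>1$, summing over $J\in D_j(I)$ and letting $j\to\infty$ proves (4).

Integrating (13) and using the weak upper semicontinuity of concave integral functionals, we obtain $\int_I\bar H(u,t)\,dt\le\int_I\bar H(u^*(t),t)\,dt$ for all intervals $I$ and all $u\in U$. This implies (8).

*Step 5: nontriviality.* Suppose that $\lambda^0=0$ and $\psi(\tau)=aA(\tau)$ for some $\tau$. Replacing $\psi_i$ by $\psi_i-aA_i$ changes $\mu_i$ into $\mu_i-a$ and preserves (11) and (13). Hence Lemma 3 gives

$$\max_T|\psi_i-aA_i|\le\varkappa\bigl(\lambda_i^0+|\psi_i(\tau)-aA_i(\tau)|\bigr)\to0.$$

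Thus $\psi\equiv aA$. By (14), the unit vector $\xi$ then lies in $L\cap L^\perp$, which is impossible. This proves (3) and the theorem. ∎

**Corollary 1.** *If, in Theorem* 1, *$\lambda^0>0$ and $(f_0)_{uu}$ is positive definite, then $\mu$ is $\alpha$-Hölder, and so is $u^*$ after a change on a null set.*

**Proof.** Take two instants $s,t$ at which (8) holds and the control lies in $U(s)$ and $U(t)$, respectively. Put $r=|t-s|$, $e=u^*(t)-u^*(s)$, $\nu=\mu(t)-\mu(s)$, and $P=\psi-\mu A$. By (4) and Lemma 1,
$$P(t)-P(s)=-\nu A(s)+O(r).$$
Moreover, $A(s)f_u(x^*(s))e=\Gamma(x^*(s),u^*(t))=O(r^\alpha)$. Condition (8) implies
$$\bigl[\bar H_u(u^*(t),t)-\bar H_u(u^*(s),s)\bigr]e\ge0.$$
By strong convexity, these relations give $|e|^2\le\varkappa(|\nu|r^\alpha+r|e|)$. On the other hand, (8) and Lemma 2(b) show that $\mu=H_u\Pi_0$, so that $|\nu|\le\varkappa(|e|+r^\alpha)$ by Lemma 2(c). Hence $|e|+|\nu|\le\varkappa r^\alpha$. ∎

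As an illustration, take $f=u$, $f_0=1$, $K_0=0$, and $|u|^2\le1$, with fixed endpoints. This is the problem of shortest paths on $M$. Conditions (6) and (8) give $|\psi-\mu A|=\lambda^0$, so by (3) we can take $\lambda^0=1$. Then $(\dot x^*)^\top=\psi-\mu A$. Integration by parts in (4) yields, for $\alpha>1/2$, the geodesic equation
$$\Delta_I(\dot x^*)^\top=-\int_I(d\mu)\,A,$$
which says that the acceleration is normal to $M$. For $\alpha=1/2$, this is no longer true.

**Example 1.** *There is a $C^{1,1/2}$ surface in $\mathbb R^3$ that is tangent to a plane along a circle and on which all sufficiently short arcs of this circle are shortest paths. These arcs do not satisfy the maximum principle.*

Let $(r,\vartheta)$ be polar coordinates in the plane $(x^1,x^2)$, and let $d=1-r$. Take $\chi\in C_c^\infty((1/2,4))$ with $0\le\chi\le1$ and $\chi=1$ on $[1,2]$. Put $G=x^3-h$, where

$$h=5\sum_{j\ge3}2^{-3j/2}\chi(2^jd)\sin(2^j\vartheta).$$

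At each point, at most three terms are nonzero, and $2^{-j}\asymp d$ for them. Thus $h=0$ for $d\le0$, and for $d>0$ its derivatives of order $l=0,1,2$ are $O(d^{3/2-l})$. Hence $h\in C^{1,1/2}$, and $h$ and $\nabla h$ vanish on the unit circle.

For $0<d\le1/4$, the mean of $h_\vartheta^2$ with respect to $\vartheta$ satisfies
$$\gamma(r)=\frac{25}2\sum_j2^{-j}\chi^2(2^jd)\ge6d.$$
Locally, $h_\vartheta^2-\gamma$ is a sum of boundedly many terms $a(r)\cos N\vartheta$ with $N\asymp1/d$, $a=O(d)$, and $a'=O(1)$. Let $\sigma$ be the sum of the corresponding terms $a(r)N^{-1}\sin N\vartheta$, with $\sigma=0$ for $d\le0$. Then $\sigma\in C^1$, $\sigma_\vartheta=h_\vartheta^2-\gamma$, and $\sigma_r=O(d)$.

Since $(a+b)^2\ge a^2/2-b^2$, the length element of the surface satisfies
$$\mathrm ds^2\ge(r^2+h_\vartheta^2/2)\,\mathrm d\vartheta^2+(1-h_r^2)\,\mathrm dr^2.$$
For $\Phi=\vartheta+\sigma/4$ and small $d>0$, the Cauchy–Schwarz inequality gives

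$$\Bigl(\frac{\mathrm d\Phi}{\mathrm ds}\Bigr)^2\le\frac{\bigl(1+(h_\vartheta^2-\gamma)/4\bigr)^2}{r^2+h_\vartheta^2/2}+\frac{\sigma_r^2}{16(1-h_r^2)}=1+2d-\frac\gamma2+O(d^2)\le1.$$

For $d\le0$, the corresponding bound is $r^{-2}\le1$. Hence $|\mathrm d\Phi|\le\mathrm ds$ in a region $d<d_0$, where $0<d_0<1/4$.

Take an arc of the circle of length $\ell<d_0$. A shorter curve with the same endpoints would stay in this region. Along it, a continuous branch of $\Phi$ would change by at least $\ell$ in absolute value, which is impossible. So the arc is a shortest path.

Assumption R holds, and $A\equiv(0,0,1)$. Thus the last term of (4) vanishes for any $\mu$, and $\psi$ is constant. By (6),
$$\psi^1u^{*1}(t)+\psi^2u^{*2}(t)=|(\psi^1,\psi^2)|=\lambda^0.$$
Since the unit vector $u^*(t)$ is not constant, we get $\psi^1=\psi^2=\lambda^0=0$, contrary to (3).

Let us compare these results with earlier work. For smooth constraints, Lipschitz continuity of the control and the multiplier under strong convexity is due to Hager [5], and the comparison of maximum conditions at two instants comes from that line of work. Continuity and Hölder properties of the multiplier for smooth inequality constraints were studied in [6]. Lytchak [7, Th. 1.2] proved that shortest paths on $C^{1,\alpha}$ submanifolds are of class $C^{1,\alpha}$. Corollary 1 is an analog for control problems when $\alpha>1/2$. For the geodesic equation on $C^{1,1}$ hypersurfaces, see [8, Lemma 2.5].

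The exponent $1/2$ is known in the geometry of surfaces from Borisov's work on parallel translation [9], and we claim no priority for the geodesic illustration above. De Lellis and Inauen [10] showed that a $C^{1,\alpha}$ isometric immersion of a $C^2$ metric induces the Levi-Civita connection if $\alpha>1/2$, and that this can fail for $\alpha<1/2$ in high codimension. Their counterexample also uses corrugations accumulating at a circle. Example 1 does not prescribe the metric, which makes an explicit construction at $\alpha=1/2$ possible. Finally, maximum principles are known for systems driven by a given irregular signal [11]. In (4), the irregular signal $A$ is generated by the unknown trajectory.

## 3. THE CASE OF NONCONVEX PROBLEMS

We now drop all convexity assumptions and the boundedness of $U$.

**Theorem 2.** *Let $1/2<\alpha\le1$, and let an optimal process of problem* (1) *satisfy Assumption* R. *If $u^*\in W_\alpha(T)$, then the process satisfies the maximum principle. In particular, for $G\in C^{1,1}$ no condition on $u^*$ is needed.*

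For $\alpha=1$, the adjoint equation contains only the derivative of $G'$ along $x^*$, and no generalized gradients. For comparison, [1, Th. 2] uses Assumption R with $q,\Gamma\in C^{n+m+1}$. Our proof combines the approximation of Section 2 with the $v$-change of time of Dubovitskii and Milyutin (see [12]).

**Proof.** By adding a state variable, we reduce the problem to the case $f_0=0$. Apply Lemma 2 with $R=\|u^*\|_{L_\infty}$, and put $z^*=(x^*,u^*)$ and

$$E(t)=f_u(z^*(t))\,\Pi_0(z^*(t),x^*(t)).$$

Then $A(t)E(t)$ is the identity matrix. Choose a sequence $(s_j,\tilde u_j)$ dense in $\{(t,u):\ t\in T,\ u\in U(t)\}$.

*Step 1: a finite-dimensional problem.* Fix $l$. At each point $s_j$, $1\le j\le l$, insert into $T$ an interval $T_j$ of unit length. Denote the resulting interval by $\hat T$, and the union of the pieces of $T$ in it by $T_0$. Define $z(\tau)=(\bar x(\tau),\bar u(\tau))$ as the translate of $z^*$ on $T_0$ and as $(x^*(s_j),\tilde u_j)$ on $T_j$. Then $\bar x$ is Lipschitz, $\Gamma(z)=0$, and $\bar u\in W_\alpha(\hat T)$ by Lemma 1.

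On $T_0$, we use the feedback already chosen. On $T_1,\dots,T_l$, we use the feedback of Lemma 2 for some $R\ge\max_{j\le l}|\tilde u_j|$. We take the smaller of the two numbers $\rho$.

For $v=(v^0,\dots,v^l)\in[1/2,2]\times[0,1]^l$, put $v(\tau)=v^j$ on $T_j$, and let $v^*=(1,0,\dots,0)$. With $\delta=1/i$, minimize

$$K_0(p)+i\operatorname{dist}^2(\pi p,C')+|v-v^*|^2+\int_{\hat T}|x-\bar x|^2d\tau$$

over those $v$ and those initial points in $M$ for which the equation

$$\dot x=v(\tau)f\bigl(x,\hat u_\delta(z(\tau),x)\bigr)\tag{15}$$

has a solution on $\hat T$ with $|x-\bar x|\le\rho$. This set of parameters is compact, and $(v^*,\bar x)$ is admissible with cost $K_0(p^*)$. Let $(v_i,x_i)$ be a minimizer.

Any limit point $(v,x)$ solves (15) with $\delta=0$. Hence $\frac d{d\tau}G(x)=v\Gamma(z)=0$, and $p\in C$ as in Theorem 1. The piecewise linear change of time $dt=v\,d\tau$ turns this limit into an admissible process of (1). Therefore $K_0(p)\ge K_0(p^*)$, which forces $v_i\to v^*$ and $x_i\rightrightarrows\bar x$.

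*Step 2: optimality conditions.* Define $\lambda_i^0$, $\xi_i$, and $A_i$ as in Theorem 1, and put

$$u_i=\hat u_\delta(z,x_i),\qquad E_i=f_u(x_i,u_i)\,\Pi_\delta(z,x_i),\qquad\mu_i=\psi_iE_i.$$

By Lemma 2(d), the adjoint equation for (15) is

$$\dot\psi_i=-v_i(\psi_i-\mu_iA_i)f_x(x_i,u_i)+\mu_i\dot A_i+2\lambda_i^0(x_i-\bar x)^\top.$$

For large $i$, differentiation with respect to the initial point and to $v$ gives condition (12) at the ends of $\hat T$ and the relations

$$\int_{T_0}\psi_if(x_i,u_i)\,d\tau=2\lambda_i^0(v_i^0-1),\qquad\int_{T_j}\psi_if(x_i,u_i)\,d\tau\le2\lambda_i^0v_i^j,\quad1\le j\le l.$$

By Lemma 2(c), Lemma 4 applies on $\hat T$ with $g=(\bar u,j)$ on $T_j$, $0\le j\le l$, and both $A_i$ and $E_i$ converge in $L_\infty$. We can therefore pass to the limit in all these relations.

On each $T_j$ with $j\ge1$, the limit function $\psi$ is constant, since $v^*=0$ and $G'(\bar x)$ is constant there. Deleting these intervals and using Lemma 1, we obtain $\lambda^0$, $\xi\in N_{C'}(\pi p^*)$, and a continuous $\psi\in W_\alpha(T)$. With $\mu=\psi E$, they satisfy (4), (14), and

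$$\int_T\psi f(z^*)\,dt=0,\qquad\psi(s_j)f(x^*(s_j),\tilde u_j)\le0,\quad1\le j\le l.\tag{16}$$

*Step 3: the limit as $l\to\infty$.* The functions $A$ and $E$ do not depend on $l$. A second application of Lemma 4, now on $T$ with $g=u^*$, gives multipliers that satisfy (4), (14), and (16) for all $j$. Condition (5) follows from (9).

By density, $\psi(t)f(x^*(t),u)\le0$ for all $t\in T$ and $u\in U(t)$. With the equality in (16), this proves (6).

By Assumption R and the Lagrange rule, for almost all $t$,
$$\psi f_u=\mu'\Gamma_u+\sum\nu_jq_u^j,\qquad\nu_j\ge0,$$
where the sum is over the active indices. Multiplying by $\Pi_0$ and using Lemma 2(b), we get $\mu'=\mu(t)$. This proves (7).

Finally, suppose that $\lambda^0=0$ and $\psi(\tau)=aA(\tau)$. Since $\alpha>1/2$, we have $A\in W_\alpha$. The functions $\psi-aA$ and $\mu-a=(\psi-aA)E$ also satisfy (4). Lemma 4 with $\lambda=0$ gives $\psi\equiv aA$, which contradicts (14). This proves (3). ∎

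The next example shows that the order $1-\alpha$ in Theorem 2 is sharp. It uses the integrand of the example in [1].

**Example 2.** *For each $\alpha\in(1/2,1)$, there is a problem with $G\in C^{1,\alpha}$ and an optimal process that satisfies Assumption* R, *has $u^*\in W_\beta$ for all $\beta\in(\alpha,1]$, and violates the maximum principle.*

Let $x=(y,z,s)$ and $G=z-h(y,s)$. Consider the problem

$$\begin{gathered}y(t_1)+\int_{t_1}^{t_2}u^1u^2\,dt\to\min,\qquad\dot y=0,\quad\dot z=u^1,\quad\dot s=1,\qquad(u^2)^2\le1,\\ z(t_1)=z(t_2)=s(t_1)=0,\qquad s(t_2)=1,\qquad|y(t_1)|\le2^{-j_0}.\end{gathered}\tag{17}$$

Put $n_j=\lceil2^{j\alpha}\rceil$, and choose $j_0$ so that $\sum_{j\ge j_0}n_j2^{-j}\le1$. In $[0,1]$, choose nonoverlapping intervals, $n_j$ of them of length $2^{-j}$ for each $j\ge j_0$.

Take $\varphi\in C_c^\infty((0,1))$ of total variation $1$, nondecreasing on $[0,1/2]$ and nonincreasing on $[1/2,1]$. Take $\eta\in C_c^\infty((-1,1))$ with $0\le\eta\le1$ and $\eta=1$ near $0$. For $s$ in a chosen interval $[s_0,s_0+2^{-j}]$, set
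$$h(y,s)=2^{-j(1+\alpha)}\eta(2^jy)\,\varphi(2^j(s-s_0)),$$
and set $h=0$ elsewhere. These bumps have disjoint supports and uniformly bounded $C^{1,\alpha}$ norms, so $h\in C^{1,\alpha}$. Assumption R holds because $\Gamma=u^1-h_s$.

For given $y$, the minimal cost is $y-V(y)$, where
$$V(y)=\int_0^1|h_s|\,ds=\sum_{j\ge j_0}n_j2^{-j(1+\alpha)}\eta(2^jy).$$
For $|y|\le2^{-j_0}$,
$$V(0)-V(y)\ge\sum_{j:\,2^{-j}\le|y|}2^{-j}\ge|y|.$$
Hence the following process is optimal: $y=0$, $u^1=h_s(0,s)$, and $u^2$ equal to $-1$ on the first half of each chosen interval, to $1$ on the second half, and to $0$ elsewhere.

For $\alpha<\beta<1$, the $W_\beta$ seminorm of the indicator of an interval of length $\ell$ is $O(\ell^\beta)$, and $\sum n_j2^{-j\beta}<\infty$. Since $u^1$ is $\alpha$-Hölder, $u^*\in W_\beta$.

Along this process, $A=(0,1,-h_s)$. The first entry is identically zero, so (4) makes $\psi^1$ constant, whatever $\mu$ is. By (5), $\psi^1(t_1^*)=\lambda^0$ and $\psi^1(t_2^*)=0$. Thus $\lambda^0=\psi^1=0$. Now (6) gives $\psi^2h_s+\psi^3=0$; i.e., $\psi=\psi^2A$. This contradicts (3).

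Theorem 1 of [1] uses a condition weaker than Assumption R: for $u\in U(t)$, the matrix $\Gamma_u$ has rank $k$, and its row space meets $N_U(u)$ only at zero. Under that condition, $C^2$ cannot be replaced even by $C^{1,1}$ if the conclusion is to be that of Definition 1.

**Example 3.** In (17), take $j_0=0$, replace the integrand by the coordinate $u^2$, and let $U$ be the triangle $|u^1|\le u^2\le1$. The problem is linear-convex. With $\chi$ as in Example 1, put
$$h(y,s)=\sum_{j\ge0}4^{-j}\chi(2^j|y|)\sin(2^{j+1}\pi s).$$
Its derivatives of order $l\le2$ are $O(|y|^{2-l})$, so $h\in C^{1,1}$. For $0<|y|\le1$, choose $j$ with $1\le2^j|y|\le2$. Every admissible process with this $y$ satisfies
$$\int u^2\,dt\ge\int_0^1|h_s|\,ds\ge\int_0^1h_s\cos(2^{j+1}\pi s)\,ds=\pi2^{-j}\ge|y|.$$
Hence $y=0$, $u=0$ is optimal. The weaker condition holds, since $\Gamma_u=(1,0)$ and $U(t)=\{0\}\times[0,1]$. However, $A\equiv(0,1,0)$, and the argument at the end of Example 2 shows that the maximum principle fails.

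## 4. APPENDIX

Integration of $W^{1-\alpha,1}$ functions against Hölder functions, and differential equations in related spaces, go back to [13, 14]. Lemmas 1 and 4 are the versions that we need, with direct proofs. We write $[A]_\alpha$ for the $\alpha$-Hölder constant of $A$. In Lemmas 1, 3, and 4, the function $A$ is not necessarily $G'(x^*)$.

**Lemma 1.** *Let $0<\alpha\le1$, $[A]_\alpha<\infty$, and $\mu\in W_\alpha(I)$. The limit* (2) *exists, is additive in $I$, and equals $\int_I\mu\dot A\,dt$ for Lipschitz $A$. If $\alpha<1$, then for $j\ge0$*

$$\Bigl|\int_I\mu\,dA-\Sigma_j\Bigr|\le4[A]_\alpha\sum_{J\in D_j(I)}\omega(\mu,J).\tag{18}$$

*A function that belongs to $W_\alpha$ on two adjacent intervals belongs to $W_\alpha$ on their union.*

**Proof.** The assertion for Lipschitz $A$ follows from the $L_1$ convergence of the dyadic means of $\mu$.

Let $\alpha<1$. Splitting an interval $J$ into its halves $J^\pm$ changes the sum by
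$$\tfrac12(\mu_{J^-}-\mu_{J^+})(\Delta_{J^-}A-\Delta_{J^+}A).\tag{19}$$
The norm of this expression is at most
$$4[A]_\alpha\iint_{J^-\times J^+}|\mu(t)-\mu(s)|\,|t-s|^{\alpha-2}\,ds\,dt.$$
The squares $J^-\times J^+$ for distinct dyadic $J$ do not overlap. This proves convergence and (18).

The right-hand side of (18) tends to zero as $j\to\infty$. Hence the integral is continuous under uniform convergence of $A$ with bounded $[A]_\alpha$, and additivity follows by mollifying $A$. The last assertion holds because $|t-s|^{\alpha-2}$ is integrable over the product of two adjacent intervals. ∎

**Lemma 2.** *Let Assumption* R *hold, let $R\ge\|u^*\|_{L_\infty}$, and let*
$$Z=\{(x^*(t),u):\ t\in T,\ u\in U(t),\ |u|\le R\}.$$
*There exist a compact neighborhood $Z'$ of $Z$ in $\mathbb R^n\times U$, positive numbers $c_0,\rho,\delta_0$, and mappings $w(z,c)\in U$, $\hat u_\delta(z,x)\in U$, $\Pi_\delta(z,x)\in\mathbb R^{m\times k}$, defined for*
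$$z=(\bar x,\bar u)\in Z',\qquad c\in\mathbb R^k,\ |c|\le c_0,\qquad|x-\bar x|\le\rho,\qquad0\le\delta\le\delta_0,$$
*with the following properties.*

(a) *$w(z,0)=\bar u$, the first two derivatives of $w$ with respect to $c$ are bounded, and*
$$\Bigl|\frac\partial{\partial c}\Gamma_\delta(x,w(z,c))-\mathrm{Id}\Bigr|\le\frac12.\tag{20}$$

(b) *$\hat u_\delta(z,\bar x)=\bar u$, $\Gamma_\delta(x,\hat u_\delta)=\Gamma_\delta(z)$, and $(\Gamma_\delta)_u(x,\hat u_\delta)\Pi_\delta=\mathrm{Id}$. If $\bar u$ maximizes a differentiable function $\varphi$ on $U$, then $\varphi'(\bar u)\Pi_\delta(z,\bar x)=0$.*

(c) *Uniformly in $\delta$, the mappings $\hat u_\delta$ and $\Pi_\delta$ are bounded and are Lipschitz for the metric $|x-x'|^\alpha+|\bar x-\bar x'|^\alpha+|\bar u-\bar u'|$. They converge uniformly to $\hat u_0$ and $\Pi_0$ as $\delta\to0$.*

(d) *For $\delta>0$, the mapping $\hat u_\delta$ is continuously differentiable in $x$. With $\mu=H_u(x,\hat u_\delta,\psi,\lambda^0)\Pi_\delta$, we have*
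$$\frac d{dx}H(x,\hat u_\delta(z,x),\psi,\lambda^0)=H_x\bigl(x,\hat u_\delta,\psi-\mu G_\delta'(x),\lambda^0\bigr)-\mu\,G_\delta''(x)[f(x,\hat u_\delta),\cdot\,].$$

**Proof.** Fix $(\bar x,\bar u)\in Z$. Near $\bar u$, choose a $C^2$ chart $\phi=(\phi_1,\phi_2)$, where $\phi_1$ consists of the functions $q^j$ active at $\bar u$, on a domain in which the other $q^j$ are negative. Let $\zeta$ be a smooth cutoff compactly supported in this domain and equal to $1$ near $\bar u$. For small $e$, consider the mapping
$$u\mapsto\phi^{-1}\bigl(\phi_1(u),\ \phi_2(u)+\zeta(u)e\bigr),$$
extended by the identity. It is $C^2$ in $(u,e)$ and takes $U$ into $U$. At $(\bar u,0)$, the image of its derivative in $e$ is $\ker\phi_1'(\bar u)$. By Assumption R, $\Gamma_u(\bar x,\bar u)$ maps this subspace onto $\mathbb R^k$.

Since $Z$ is compact, we can compose finitely many such mappings, with independent parameters (as in Gromov's composition of sprays), to obtain a $C^2$ mapping $\Theta(u,e)$ with the following properties. It preserves $U$, it satisfies $\Theta(u,0)=u$, and the matrix $D(z)=\Gamma_u(z)\Theta_e(\bar u,0)$ has rank $k$ on a compact neighborhood $Z'$ of $Z$. Put
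$$w(z,c)=\Theta\bigl(\bar u,\ D^\top(DD^\top)^{-1}c\bigr).$$
The derivative in (20) equals $\mathrm{Id}$ for $c=0$, $x=\bar x$, $\delta=0$. So (a) holds for small $c_0,\rho,\delta_0$.

Decrease $\rho$ so that $|\Gamma_\delta(x,\bar u)-\Gamma_\delta(z)|\le c_0/4$. Then
$$c\mapsto c-\Gamma_\delta(x,w(z,c))+\Gamma_\delta(z)$$
is a $1/2$-contraction of the ball $|c|\le c_0$, with an interior fixed point. At this point, set
$$\hat u_\delta=w,\qquad\Pi_\delta=w_c\bigl((\Gamma_\delta)_u(x,w)\,w_c\bigr)^{-1}.$$
Property (b) follows, since the fixed point is $c=0$ for $x=\bar x$, and $\varphi(w(z,c))$ has an interior maximum at $c=0$.

The mappings $\Gamma_\delta$, $(\Gamma_\delta)_u$, $w$, and $w_c$ are uniformly $\alpha$-Hölder in the state variables and Lipschitz in the other variables. Together with (20) and $G_\delta'\rightrightarrows G'$, this gives (c).

Finally, the implicit function theorem yields
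$$(\hat u_\delta)_x=-\Pi_\delta\bigl(G_\delta'f_x+G_\delta''[f,\cdot\,]\bigr),$$
which is (d). ∎

The next lemma is the main estimate behind Theorem 1.

**Lemma 3.** *Let $\alpha>1/2$, let $U$ be compact, and let $b>0$. Suppose that $z(t)=(x(t),u(t))\in Z'$, $\dot x=f(z)$, $A=G_\delta'(x)$, $\lambda\ge0$, $\psi$ is Lipschitz, and $\mu=H_u(z,\psi,\lambda)\Pi_\delta(z,x)$. Suppose that, almost everywhere,*
$$|\Gamma_\delta(z)|\le b\delta^\alpha,\qquad|\dot\psi-\mu\dot A|\le b(\lambda+|\psi|),$$
*and $u(t)$ maximizes $\mathcal H_t(u):=H(x(t),u,\psi(t)-\mu(t)A(t),\lambda)$ on $U$. Put $S_0=\lambda+\min_T|\psi|$. Then, for $0<\delta\le\delta_1$, for $s,t$ outside a null set, and for all intervals $I\subseteq T$,*

$$\max_T|\psi|\le\varkappa S_0,\qquad|\psi(t)-\psi(s)|\le\varkappa S_0(|t-s|+\delta)^\alpha,$$
$$|\mu(t)-\mu(s)|\le\varkappa S_0(|t-s|+\delta)^{1/2},\qquad\Bigl|\int_I(\mu-\mu_I)\dot A\,dt\Bigr|\le\varkappa S_0(|I|+\delta)^{\alpha+1/2}.$$

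*Here $\varkappa$ and $\delta_1>0$ depend only on $b$, the problem, and the objects in Lemma* 2.

**Proof.** We disregard the null set on which the assumptions fail. Fix an interval $J\subseteq T$, and put
$$S=\lambda+\max_J|\psi|,\qquad\Lambda=\sup_{s,t\in J}\frac{|\mu(t)-\mu(s)|}{(|t-s|+\delta)^{1/2}}.$$
Since $|\mu|\le\varkappa S$ on $J$, the number $\Lambda$ is finite. We show that $\Lambda\le\varkappa S$, and we may assume that $S>0$.

Let $I\subseteq J$, and let $j\ge0$ be the least integer with $2^{-j}|I|\le\delta$. By (19), for $l<j$,
$$|\Sigma_{l+1}-\Sigma_l|\le\varkappa\Lambda\,2^l(2^{-l}|I|)^{\alpha+1/2}.$$
Since $|\dot A|\le\varkappa\delta^{\alpha-1}$, we also have
$$\Bigl|\int_I\mu\dot A\,dt-\Sigma_j\Bigr|\le\varkappa\Lambda\,\delta^{\alpha-1/2}|I|.$$
Summing these bounds and using $\alpha>1/2$, we get

$$\Bigl|\int_I(\mu-\mu_I)\dot A\,dt\Bigr|\le\varkappa\Lambda(|I|+\delta)^{\alpha+1/2}.\tag{21}$$

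The same bound holds with $\mu_I$ replaced by a value of $\mu$ on $I$.

Take $s<t$ in $J$, and put $r=t-s+\delta$, $\nu=\mu(t)-\mu(s)$, and $P=\psi-\mu A$. We have the identity
$$P(t)-P(s)=-\nu A(s)+\int_s^t(\dot\psi-\mu\dot A)\,d\tau+\int_s^t(\mu-\mu(t))\dot A\,d\tau.$$
By (21), both integrals are $O((S+\Lambda)r)$. Thus, up to an error of the first order in $r$, the increment of $P$ lies in the row space of $A(s)$. Consequently, uniformly in $u\in U$,

$$\mathcal H_t(u)=\mathcal H_s(u)-\nu\,\Gamma_\delta(x(s),u)+O\bigl((S+\Lambda)r\bigr).\tag{22}$$

Let $u_c=w(z(s),c)$. The function $c\mapsto\mathcal H_s(u_c)$ has an interior maximum at $c=0$, and its second derivatives are $O(S)$. Therefore
$$\mathcal H_s(u_c)\ge\mathcal H_s(u(s))-\varkappa S|c|^2\ge\mathcal H_s(u(t))-\varkappa S|c|^2.$$
By (20) and the assumptions,
$$|\Gamma_\delta(x(s),u_c)-c|\le|c|/2+b\delta^\alpha,\qquad|\Gamma_\delta(x(s),u(t))|\le\varkappa r^\alpha.$$
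Substitute (22) and these bounds into the inequality $\mathcal H_t(u_c)\le\mathcal H_t(u(t))$. Since $|\nu|r^\alpha\le\Lambda r^{\alpha+1/2}\le\varkappa\Lambda r$, the result is
$$-\nu c-\tfrac12|\nu||c|\le\varkappa S|c|^2+\varkappa(S+\Lambda)r.$$

Take $c=-\varepsilon\nu^\top/S$, with a constant $\varepsilon>0$ so small that $\varkappa\varepsilon\le1/4$ and $|c|\le c_0$. The latter is possible because $|\nu|\le\varkappa S$. We obtain $|\nu|^2\le\varkappa S(S+\Lambda)r$. Hence $\Lambda^2\le\varkappa S(S+\Lambda)$, and so $\Lambda\le\varkappa S$.

Now (21) gives $|\psi(t)-\psi(s)|\le\varkappa S(|t-s|+\delta)^\alpha$ on $J$. If $|J|$ and $\delta$ are below a fixed bound, then the right-hand side is at most $S/2$, and so $S\le2(\lambda+\min_J|\psi|)$. Covering $T$ by a fixed number of such intervals, we get $\lambda+\max_T|\psi|\le\varkappa S_0$. The remaining assertions follow by taking $J=T$. ∎

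**Lemma 4.** *Let $1/2<\alpha\le1$, $g\in W_\alpha(T)$, and $b>0$. Consider quadruples $(\lambda,\psi,A,E)$ such that $\lambda\ge0$, $\psi\in W_\alpha(T)$ is continuous, $[A]_\alpha\le b$,*
$$|E|\le b,\qquad|E(t)-E(s)|\le b\bigl(|t-s|^\alpha+|g(t)-g(s)|\bigr)\quad\text{a.e.},$$
*and, for $\mu=\psi E$ and all intervals $I\subseteq T$,*
$$\Bigl|\Delta_I\psi-\int_I\mu\,dA\Bigr|\le b|I|\bigl(\lambda+\max_I|\psi|\bigr).$$
*Then $\max_T|\psi|\le\varkappa(\lambda+\min_T|\psi|)$, where $\varkappa$ depends only on $\alpha$, $b$, $g$, and $T$.*

*Moreover, suppose that, for a sequence of such quadruples, the numbers $\lambda_i+\min_T|\psi_i|$ are bounded, $A_i\rightrightarrows A$, and $E_i\to E$ in $L_\infty$. Then, along a subsequence, $\psi_i\rightrightarrows\psi$, the functions $\psi$ and $\mu=\psi E$ belong to $W_\alpha(T)$, and $\int_I\mu_i\,dA_i\to\int_I\mu\,dA$ for every interval $I$.*

**Proof.** For $\alpha=1$, the assertions follow from the Gronwall inequality, the Arzelà–Ascoli theorem, and the weak-$*$ convergence $\dot A_i\to\dot A$.

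Let $\alpha<1$. For an interval $J=[t_0,t_0+\ell]$, put
$$S=\lambda+\max_J|\psi|,\qquad\Omega(J)=\ell^{2\alpha}+\omega(g,J),\qquad F(t)=\omega(\mu,[t_0,t]).$$
Since $\alpha>1/2$, we have $\iint_{J\times J}|t-s|^{2\alpha-2}\,ds\,dt\le\varkappa\ell^{2\alpha}$. Hence

$$\omega(\mu,J)\le b\,\omega(\psi,J)+\varkappa S\,\Omega(J)<\infty.\tag{23}$$

For $s<t$ in $J$, we have $\omega(\mu,[s,t])\le F(t)-F(s)$. So (18) with $j=0$ gives

$$|\psi(t)-\psi(s)|\le\varkappa S(t-s)^\alpha+\varkappa\bigl(F(t)-F(s)\bigr).\tag{24}$$

For each $\tau\in J$, the integral of $(t-s)^{\alpha-2}$ over $\{s,t\in J:\ s<\tau<t\}$ is at most $\ell^\alpha/\alpha$. Therefore, by (24) and Fubini's theorem,
$$\omega(\psi,J)\le\varkappa S\ell^{2\alpha}+\varkappa\ell^\alpha\omega(\mu,J).$$
Substituting this into (23), we find that, for $\ell$ below a fixed bound,

$$\omega(\mu,J)+\omega(\psi,J)\le\varkappa S\,\Omega(J),\qquad\operatorname{osc}_J\psi\le\varkappa S\bigl(\ell^\alpha+\Omega(J)\bigr).\tag{25}$$

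By the absolute continuity of the integral, $\Omega(J)\to0$ uniformly as $\ell\to0$. Thus $\operatorname{osc}_J\psi\le S/2$ on all sufficiently short intervals, and the first assertion follows as in Lemma 3.

For a sequence of quadruples, (25) gives the equicontinuity of $\psi_i$. Along a subsequence, $\psi_i\rightrightarrows\psi$, and hence $\mu_i\to\mu$ in $L_\infty$. By Fatou's lemma and Lemma 1, $\psi,\mu\in W_\alpha(T)$. Each sum $\Sigma_j$ converges as $i\to\infty$. By (18) and (25), for large $j$ it differs from the corresponding integral by at most $\varkappa\sum_{J\in D_j(I)}\Omega(J)$, uniformly in $i$. This bound tends to zero as $j\to\infty$, which proves the convergence of the integrals. ∎
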